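\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath}

\newcommand{\ceiling}[1]{\lceil #1\rceil}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\newcommand{\ranklow}{\textsf{rank\_low}}
\newcommand{\spread}{\mathrm{spread}}

\newtheorem{observation}{Observation}
\newtheorem{theorem}{Theorem}

\title{Tight synchronization bounds for deterministic,\\
parallel merging of small integers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tr\"aff's parallel merge algorithm takes one synchronization step and
$O(n/p+\log n)$ operations on $p$ processors. This note determines how
far the additive term can be reduced, for every number of
synchronization steps, when the keys are integers in $\{0,\ldots,n\}$,
the algorithm is deterministic, and concurrent reads are allowed.

For two ordered sequences of at most $n$ such keys and $p\leq n$, the
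best additive term is $\Theta(\log n)$ without synchronization,
$\Theta(\log\log n)$ with one synchronization step,
$\Theta(\alpha(n)^{1/(s-1)})$ with a fixed number $s\geq 2$ of steps,
and $\Theta(\log\alpha(n))$ with an unlimited number. Here $\alpha$ is
the inverse Ackermann function. The algorithms are stable, write
exclusively, and use $O(n)$ extra space, including precomputed tables
that do not depend on the keys. The lower bounds allow concurrent
writes, unbounded words and arbitrary local computation. In particular,
the $O(\alpha(n))$ time of Berkman and Vishkin's non-uniform,
linear-work CREW PRAM algorithm can be improved to
$O(\log\alpha(n))$, and no further.
\end{abstract}

\section{Introduction}

A common way of merging two ordered sequences on $p$
processors~\cite{SV81} is to rank a few distinguished elements of each
sequence in the other, and then to merge the resulting pieces
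sequentially. Tr\"aff~\cite{Traff12} showed that this can be done stably
in $O(n/p+\log n)$ operations with a single synchronization step.
Siebert and Tr\"aff~\cite{ST13} reached the same bound with none. On a
CREW PRAM, which synchronizes after every operation, the additive term
drops to $O(\log\log n)$~\cite{Valiant75,Kruskal83}, and this is optimal
for comparison algorithms~\cite{BH85}. For integer keys not exceeding
$n$, Berkman and Vishkin~\cite{BV93} gave a non-uniform CREW PRAM
algorithm with linear work and time $O(\alpha(n))$. This appears to be
the best previous bound for such keys, and no non-constant lower bound
seems to have been known when concurrent reads are allowed. With
exclusive reads, $\Omega(\log n)$ time is necessary~\cite{HK97}.

This note shows exactly what each synchronization step is worth for keys
in $\{0,\ldots,n\}$. With concurrent reads, $p\leq n$ processors and at
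most $s$ synchronization steps, the deterministic, non-uniform time
complexity of merging is $\Theta(n/p+\tau_s(n))$, where
\[
\tau_s(n)=
\begin{cases}
\log n & \text{for } s=0,\\
\log\log n & \text{for } s=1,\\
s\,\alpha(n)^{1/(s-1)} & \text{for } 2\leq s\leq 1+\log\alpha(n),\\
\log\alpha(n) & \text{for larger } s.
\end{cases}
\]
The constants are independent of $s$ and $p$. Thus two synchronization
steps already give the running time of~\cite{BV93}, three improve on it,
and the PRAM complexity with $n$ processors is $\Theta(\log\alpha(n))$.

The closest earlier lower bound is that of Chaudhuri and
Radhakrishnan~\cite{CR97}: linking each one in a bit vector to the
preceding one takes $\Omega(\alpha(n))$ time on a CRCW PRAM with $O(n)$
processors. Their input bits can be set independently, whereas one
element of an ordered sequence constrains all the others, and for
merging the bound $\Omega(\alpha(n))$ turns out to be false. Their way of
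fixing inputs until every memory cell depends on few of them is
nevertheless used below. So is the idea, known from
superconcentrators~\cite{DDPW83}, of finding a little-used range on a
rapidly growing scale. The argument for $s=1$ resembles the
probe-by-probe elimination in lower bounds for predecessor
search~\cite{PT06}. On the algorithmic side, the case $s=0$ is
known~\cite{ST13}, and the case $s=1$ is a parallel construction of
Willard's trie~\cite{Willard83}. For $s\geq 2$, a search tree of
Ackermann type, as in~\cite{BV93star,BV93}, is combined with pointer
jumping. Naming an interval by its member with the most trailing zeros is
borrowed from~\cite{BBPV09}.

\section{The merge algorithm}

The input consists of non-decreasing arrays $A[0,\ldots,n-1]$ and
$B[0,\ldots,m-1]$, $m\leq n$, with keys in $\{0,\ldots,n\}$. The output
goes to an array $C$. In a stable merge, equal keys keep their order, and
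those from $A$ come first. Logarithms are binary, and $f^{(j)}$ is the
$j$-fold iterate of $f$. For integers $x\geq 2$ define
\[
F_0(x)=x+1,\qquad F_{i+1}(x)=F_i^{(x)}(x),\qquad
\alpha(n)=\min\{k\geq 2: F_k(2)\geq n\}.
\]
Then $F_1(x)=2x$ and $F_2(x)=x2^x$. The value $F_i(x)$ is strictly
increasing in both $i$ and $x$, and for $i\geq 1$ the function $F_i$ maps
powers of two to powers of two.

The $s$ synchronization steps divide a shared-memory computation into
$s+1$ \emph{phases}. A read returns the content that the cell had at the
start of the phase, and writes take effect at its end. Let $t_r\geq 1$ be
the largest number of operations of a processor in phase $r$, over all
inputs. The \emph{time} is $t_1+\cdots+t_{s+1}$. A PRAM computation is
the special case in which all phases have constant length.

In this section, words have $O(\log n)$ bits. No cell is written twice,
or both read and written, in the same phase, so the algorithms also run
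on a CREW PRAM. Working memory need not be initialized. The algorithms
are non-uniform in that they use read-only tables of $O(n)$ words which
depend only on $n$, $m$, $p$ and $s$.

\paragraph{From merging to ranking.}
Let $\ranklow(v,B)$ be the number of keys of $B$ smaller than $v$, and
likewise for $A$. As in~\cite{Traff12}, the stable merge places
$\ranklow(A[i],B)$ elements of $B$ before $A[i]$, and
$\ranklow(B[j]+1,A)$ elements of $A$ before $B[j]$. Call an element
\emph{distinguished} if its index is a multiple of $\ceiling{n/p}$, and
give each processor at most two of these. In the last phase, the
processor ranks each of its elements in the other array. From there it
runs a stable sequential merge, stopping just before the next
distinguished element is output, or at the end of the input. These runs
partition $C$, and each has at most $2\ceiling{n/p}$ elements. It
therefore suffices to use the first $s$ phases to prepare both arrays for
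rank queries. For $s=0$, binary search does the job.

For $s\geq 1$, let $U=2^w$ be the smallest power of two with
$U\geq n+3$. Put $k=w$ if $s=1$, and $k=\alpha(n)$ if $s\geq 2$. It is
enough to rank a query among every $k$th element of the array, since a
binary search of $O(\log k)$ steps then gives the exact rank. Add one to
all keys and queries, and let $X[1,\ldots,N]$, $N\leq\ceiling{n/k}$, be
the retained keys. Define $X[i]=0$ for $i\leq 0$ and $X[i]=U-1$ for
$i>N$. The array $X$ is read directly from the input and is not stored.

For $1\leq i\leq N+1$, \emph{gap} $i$ is the set of integers $v$ with
$X[i-1]<v\leq X[i]$. The gaps partition $\{1,\ldots,U-1\}$, and a query
asks for the gap of $v$. An \emph{$\ell$-interval} is a set
$\{j2^\ell,\ldots,(j+1)2^\ell-1\}$. The \emph{level} of a non-empty gap
$i$ is the least $\ell$ for which $X[i-1]$ and $X[i]$ lie in the same
$\ell$-interval. The first value in the upper half of that interval is
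the \emph{midpoint} of the gap. The midpoint belongs to the gap, so
different gaps have different midpoints. Let
$\lambda(v)\in\{1,\ldots,w\}$ be the level of the gap of $v$.

In the first phase, each non-empty gap writes its index into a table at
the position of its midpoint. Since $v$ and $\lambda(v)$ determine this
position, a guess for $\lambda(v)$ can later be \emph{tried} in constant
time: read the index $i$ and check whether $X[i-1]<v\leq X[i]$. A correct
guess answers the query, and no wrong answer is accepted.

The level is found with the help of tests. A \emph{$\sigma$-sample} is an
entry $X[i]$ with $i$ a multiple of $\sigma$ and
$0\leq i\leq\sigma\ceiling{(N+1)/\sigma}$. The
\emph{$(\sigma,\ell)$-test} succeeds at $v$ if the $\ell$-interval of $v$
contains $\sigma$-samples $X[i]$ and $X[i']$ with $X[i]<v\leq X[i']$.
Success for $\ell$ implies success for all larger $\ell$. It also implies
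$\lambda(v)\leq\ell$, and for $\sigma=1$ it is equivalent to this. To
\emph{prepare} the test, each sample that is the first or the last in its
$\ell$-interval writes its index into a corresponding cell of that
interval. This takes $O(N/\sigma+1)$ independent, constant-time tasks and
$O(U/2^\ell)$ cells. In later phases the test takes constant time. An
unwritten cell is recognized because it cannot name a sample in the
interval.

For $s=1$, the first phase prepares the $(1,\ell)$-tests for
$\ell=1,\ldots,w$, which are $O(n)$ tasks in all. A query finds
$\lambda(v)$ by binary search, and the total time is
$O(n/p+\log\log n)$.

\paragraph{Two or more synchronization steps.}
Now let $k=\alpha(n)$ and $2\leq s\leq 1+\log k$. Put
$a_0=12\ceiling{\log k}$. Every query tries all levels up to $a_0$, so
assume that $a_0<w$. The remaining levels are arranged in a tree. A node
of height $i$ with \emph{left end} $a$ contains the levels $\ell$ with
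$a<\ell\leq\min(F_i(a),w)$. The root has height $k$ and left end $a_0$,
and so contains all remaining levels. For $i\geq 1$, the children have
height $i-1$, and their left ends are those of the numbers
$F_{i-1}^{(j)}(a)$, $0\leq j<a$, that are below $w$. Each leaf contains
one level. For an inner node $\nu$, write
\[
a=\ell_0<\ell_1<\cdots<\ell_z,\qquad z\leq a,\qquad
\sigma=2^{\floor{a/2}},
\]
where child $j$ contains the levels in $(\ell_{j-1},\ell_j]$.

A \emph{state} is a pair $(\nu,v)$, where $\nu$ is a node with left end
$a$, and $v$ is a multiple of $2^a$ in $[0,U]$. The state is
\emph{final} if $\nu$ is a leaf or $v\in\{0,U\}$. It is \emph{proper} if
$0<v<U$ and $\nu$ contains $\lambda(v)$. The first two phases find, for
all proper, non-final states at once, the child that contains
$\lambda(v)$. The tests alone cannot do this, because they see only
samples. The gaps that they miss therefore announce themselves. For this
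purpose there are $\sigma$ \emph{left slots} and $\sigma$ \emph{right
slots} for each triple $(\nu,j,I)$, where $1\leq j\leq z$ and $I$ is an
$\ell_j$-interval.

\begin{enumerate}
\item
In phase 1, fill the midpoint table and do the following for each inner
node $\nu$.
\begin{enumerate}
\item
Prepare the $(\sigma,\ell_j)$-tests for $1\leq j\leq z$.
\item
For each non-empty gap $i$ with its level in $\nu$, let $j$ be the child
containing this level, and $I$ the $\ell_j$-interval containing the gap.
If $X[\sigma\floor{(i-1)/\sigma}]\notin I$, write $i$ into left slot
$i\bmod\sigma$ of $(\nu,j,I)$. If $X[\sigma\ceiling{i/\sigma}]\notin I$,
write $i$ into right slot $i\bmod\sigma$.
\end{enumerate}
\item
In phase 2, do the following for each non-final state $(\nu,v)$, which
owns three cells $G$, $L$ and $R$.
\begin{enumerate}
\item
For each $j=1,\ldots,z$, write $j$ into $G$ if the
$(\sigma,\ell_{j-1})$-test fails at $v$ and the $(\sigma,\ell_j)$-test
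succeeds. Here the test for $\ell_0$ is deemed to fail, and that for
$\ell_z$ to succeed.
\item
For each $j=1,\ldots,z$ and each left slot of $(\nu,j,I)$, where $I$ is
the $\ell_j$-interval of $v$, read the content $i$. Write it into $L$ if
gap $i$ contains $v$, its level is in child $j$, and $i\bmod\sigma$ is
the number of the slot. Treat the right slots and $R$ in the same way.
\end{enumerate}
\end{enumerate}

All writes are exclusive. In Step 1(b), the indices with keys in $I$ are
consecutive. If gap $i$ writes into a left slot, then $i-1$ is among the
first $\sigma$ of them, and if it writes into a right slot, then $i$ is
among the last $\sigma$. In Step 2(a) exactly one $j$ writes, by
monotonicity of the tests. In Step 2(b), the value $v$ determines $i$,
$j$ and the number of the slot.

\begin{observation}
\label{obs:child}
After phase 2, a child of $\nu$ can be selected in constant time for each
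non-final state $(\nu,v)$, such that the selected child contains
$\lambda(v)$ whenever the state is proper.
\end{observation}

If $L$ or $R$ names a gap that contains $v$ and has its level in $\nu$,
select the child containing that level. Otherwise select the child named
by $G$. The first choice is clearly right. Suppose that the second is
made for a proper state, with $\ell_{j-1}<\lambda(v)\leq\ell_j$. Then the
gap of $v$ wrote into no slot of $\nu$, since Step 2(b) would have copied
it. Hence both samples inspected in Step 1(b) lie in $I$, and the
$(\sigma,\ell_j)$-test succeeds at $v$. The test for $\ell_{j-1}$ fails
because $\ell_{j-1}<\lambda(v)$. So $G$ holds $j$.

The \emph{lower successor} of a non-final state $(\nu,v)$ consists of the
selected child, with left end $a'$ say, and of $v$ rounded down to a
multiple of $2^{a'}$. The \emph{upper successor} is defined by rounding
up. A final state is its own successor. The \emph{lower path} of a query
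$v$ starts at the root, with $v$ rounded down to a multiple of $2^{a_0}$,
and follows lower successors. The \emph{upper path} rounds up throughout.

\begin{observation}
\label{obs:path}
If $\lambda(v)>a_0$, then after $k$ steps one of the two paths of $v$ is
at the leaf containing $\lambda(v)$.
\end{observation}

Indeed, the midpoint of the gap of $v$ is a multiple of $2^a$ for every
$a<\lambda(v)$. If $v$ is not below the midpoint, rounding $v$ down to a
multiple of such a $2^a$ therefore stays inside the gap. By
Observation~\ref{obs:child} and induction, all states on the lower path
are proper and have their value in the gap of $v$. If $v$ is below the
midpoint, the same holds for the upper path.

The paths are shortened by pointer jumping. Let
$b=\ceiling{k^{1/(s-1)}}$, and let $J_2$ be either of the two successor
maps. The following is done for both.

\begin{enumerate}
\setcounter{enumi}{2}
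\item
In phase $r$, for $3\leq r\leq s$, tabulate $J_r=J_{r-1}^{(b)}$ on all
states.
\item
In phase $s+1$, apply $J_s$ to the first state of the query's path $b$
times, which advances it by $b^{s-1}\geq k$ steps. If a leaf is reached,
try its level.
\end{enumerate}

By Observation~\ref{obs:path}, every query is answered. It remains to
count. The midpoint table and Step 1(b) take $O((N+1)k)=O(n)$ tasks, one
for each gap and height. For a node with left end $a$, the number of all
other tasks, cells and states in phases 1 and 2 is
\[
O(aU/\sigma+a\sigma U/2^a)=O(a2^{-a/2}U).
\]
At most $k+1$ nodes have the same left end. The sum over all nodes is
thus $O(k2^{-a_0/4}U)=O(n/k^2)$. The read-only tables hold the lists of
tasks, the tree with the addresses of its cells, the tree path of each
level, and the leading bit position of each number below $U$. With these,
every task takes constant time, and phases 1 and 2 take $O(n/p)$ time.
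Each phase of Step 3 takes $O(b+bn/(k^2p))$ time and $O(n/k^2)$ space.
The last phase, including the sequential merges, takes
$O(n/p+b+\log k)$ time. Since $sb\leq k^2$ and $\log k=O(sb)$, the total
is $O(n/p+sb)$. For $s=1+\floor{\log k}$ it holds that $b\leq 4$, and
this choice also serves for all larger $s$. This proves:

\begin{theorem}
\label{thm:upper}
Two ordered sequences of at most $n$ keys from $\{0,\ldots,n\}$ can be
merged stably and deterministically by $p\leq n$ processors in time
$O(n/p+\tau_s(n))$ with at most $s$ synchronization steps. The algorithm
uses concurrent reads, exclusive writes and $O(n)$ extra words, including
precomputed tables that are independent of the keys.
\end{theorem}

\section{The lower bound}

Consider a deterministic merge algorithm for $m=n$ with $p\leq n$
processors and exactly $s$ synchronization steps. Memory and word size
are now unbounded, local computation is free, and all cells outside the
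input start with fixed contents. Among processors writing to the same
cell, the one with the highest fixed priority succeeds. Stability is not
required.

A processor can save its state in a cell of its own. At the price of
doubling the time, it may therefore be assumed that processors remember
nothing between phases, and that in phase $r$ each makes exactly $t_r$
adaptive reads followed by at most $t_r$ writes. The program is extended
arbitrarily, within these limits, to sequences of answers that never
occur. Put $T=t_1+\cdots+t_{s+1}$. Fix $A=(0,1,\ldots,n-1)$, and let
$M_r(B)$ be the memory after phase $r$, with $M_0(B)$ the initial memory.

\paragraph{Families of inputs.}
Let $g\leq u$ be powers of two. A \emph{box} of type $(g,u)$ consists of
$u/g$ consecutive entries of $B$ and a range of integers
$[v,v+u]\subseteq[0,n]$. A \emph{filling} gives the entries
non-decreasing values from the range. A \emph{family} of type $(g,u)$ is
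given by boxes of this type with disjoint entries, and by fixed values
for all other entries, such that every combination of fillings makes $B$
non-decreasing. The resulting arrays are its \emph{members}. Entries in
boxes are \emph{live}. The \emph{mass} of the family is $u/n$ times the
number of boxes.

Entries before a box are always at most $v$, and those after it at least
$v+u$. Hence ranges overlap only in their ends, the mass is at most $1$,
and at most $n/g$ entries are live. Subfamilies are formed in three ways.
\begin{itemize}
\item
\emph{Splitting} to type $(g,u')$, $g\leq u'\leq u$, cuts the entries and
the range of each box into $u/u'$ equal, consecutive parts, which are
paired in order. The mass is unchanged.
\item
\emph{Thinning} to type $(g',u)$, $g\leq g'\leq u$, cuts the entries of
each box into $g'/g$ equal, consecutive parts and keeps one of them live.
The earlier entries of the box get the value $v$, and the later ones
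$v+u$. The mass is unchanged.
\item
\emph{Fixing} a box chooses its filling. The mass decreases by $u/n$.
\end{itemize}
The \emph{initial family} has type $(1,u_0)$, where $u_0$ is the largest
power of two not exceeding $n$. Its only box has the first $u_0$ entries
and the range $[0,u_0]$, and all other entries are $n$. Its mass exceeds
$1/2$.

The \emph{spread} of $M_r$ on a family is the least $D$ for which there
is a \emph{reference memory} from which $M_r(B)$ differs in at most $D$
cells, for every member $B$. The cells may vary with $B$. Passing to a
subfamily cannot increase the spread. The aim is to make the spread small
while retaining most of the mass, which a correct algorithm does not
permit.

\begin{observation}
\label{obs:output}
On a family of mass $\mu$ and type $(g,u)$ with $u\geq 2$, the spread of
$M_{s+1}$ is at least $\mu n/4$.
\end{observation}

Compare the member in which all live entries are at the lower ends of
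their ranges with the member in which all are at the upper ends. A key
strictly inside a range occurs exactly once in each of the two outputs,
and its two positions differ. There are $(u-1)\mu n/u\geq\mu n/2$ such
keys. So the outputs differ in at least $\mu n/2$ cells, and one of them
differs from any given memory in at least $\mu n/4$ cells.

Applied to the initial family, this shows that some input causes at least
$n/8$ writes to $C$. Hence $T=\Omega(n/p)$, and only the additive term
remains to be bounded.

Call a processor \emph{exposed} if it reads a live entry in phase 1 for
some member. A processor that is not exposed acts identically on all
members in that phase, and is not exposed in any subfamily.

\begin{observation}
\label{obs:thin}
Let $W$ processors be exposed in a family of type $(g,u)$. Then the
spread of $M_1$ is at most $TW+n/g$. For every power of two $g'$ with
$g\leq g'\leq u$, some thinning to type $(g',u)$ leaves at most
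$2^TWg/g'$ processors exposed.
\end{observation}

For the first claim, apply the writes of the unexposed processors to the
initial memory of any one member. The result can differ from $M_1(B)$
only in live entries and in cells written by exposed processors. For the
second claim, choose the part kept in each box uniformly at random. Until
a processor reads an entry that is still live, each of its reads returns
either a value common to the whole original family or one of the two ends
of a range. The first such entry is therefore among fewer than $2^T$
candidates, which do not depend on the random choice. Each candidate
stays live with probability $g/g'$, and the claim follows by taking
expectations.

\begin{observation}
\label{obs:freeze}
Let $g_0$ be the smallest power of two with $g_0\geq 256T^4$, and
consider a family of type $(g,u)$.
\begin{enumerate}
\item[(a)]
Any one cell of $M_1$ can be made constant by fixing at most $T$ boxes.
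\item[(b)]
If $u\geq g_0$, then for any $r$, any set of at most $n/F_3(u)$ cells of
$M_r$ can be made constant by fixing boxes of total mass at most $2/u$.
\end{enumerate}
\end{observation}

For (a), take the processor of highest priority that writes to the cell
for some member, and fix the boxes that it reads as they are in this
member. If there is no such processor, fix the box containing the cell,
if any.

For (b), put $d_i=F_2^{(2i)}(u)$. It is first shown by induction that,
after fixing boxes of mass at most $i/u^2$, each cell of $M_i$ is a
function of the fillings of at most $d_i$ boxes. This is clear for $i=0$.
Assume it for $i$, and write $d=d_i$, so that $d\geq u\geq\max(T,256)$. A
box has at most $\binom{2u}{u}\leq 4^u$ fillings. In phase $i+1$ a
processor therefore sees at most $4^{udT}\leq 4^{d^3}$ different
sequences of answers. With $e=d^24^{d^3}$, its behavior depends on at
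most $e$ boxes, and over all members it writes to at most $e$ cells.

At most $n/(eu^3)$ cells have more than $e^2u^3$ possible writers. Treat
these cells one after the other. If the cell still has a possible writer,
take the one of highest priority, and fix the boxes on which it depends
such that it does write there. This makes the cell constant. In total at
most $n/u^3$ boxes are fixed, of mass at most $1/u^2$. Afterwards every
cell of $M_{i+1}$ is constant or has at most $e^2u^3$ possible writers.
It thus depends on at most
\[
e^3u^3+d\leq 2^{7d^3}\leq 2^{2^d}\leq d_{i+1}
\]
boxes, which completes the induction. Up to phase $r\leq T$, the loss of
mass is at most $1/u$. Finally, $u\geq 2r+1$ gives
$F_3(u)\geq F_2(d_r)\geq d_ru^2$. The given cells hence depend on at most
$n/u^2$ boxes together, and fixing these costs at most another $1/u$.

\paragraph{Scripts.}
The reads of a phase $r+1$ will be settled one at a time. A \emph{script}
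for a processor prescribes the answers to some initial segment of its
reads. An incomplete script determines the next cell to be read, and a
complete script determines the writes. The processor \emph{departs} from
its script on a member $B$ if $M_r(B)$ gives a different answer. The
\emph{load} of a cell is the number of processors, among those still
being considered, whose incomplete scripts lead to it next. Scripts are
extended by two rules.
\begin{enumerate}
\item[(H)]
If the next cell is constant in $M_r$, append its content. This causes no
new departures.
\item[(L)]
For all processors whose next cell has load at most $P$, append the
content of that cell in a reference memory for $M_r$. If the spread of
$M_r$ is at most $D$, this causes at most $DP$ new departures on any one
member.
\end{enumerate}
These bounds persist in subfamilies. If, on each member, all but at most
$E$ processors have complete scripts and do not depart from them, then
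\begin{equation}
\label{eq:spread}
\spread(M_{r+1})\leq\spread(M_r)+2TE.
\end{equation}
To obtain a reference memory for this, apply the writes of all complete
scripts to the reference memory for $M_r$. A cell can differ from the
result only if it differed before the phase, or if one of the $E$
exceptional processors writes to it, either actually or by its script.

\paragraph{At most one synchronization step.}
Let $s=0$. By Observation~\ref{obs:thin}, the initial family can be
thinned to type $(u_0,u_0)$ such that $M_1$ has spread at most
$T2^{T+1}+2$. By Observation~\ref{obs:output} this is at least $n/8$, so
$T=\Omega(\log n)$.

Let $s=1$. Put $S=\floor{(\log\log n)/4}$, suppose that $T\leq S/4$, and
let
\[
\varepsilon=(T+1)\,2^{T(S+1)}\,2^{-4^S}.
\]
Split the initial family to type $(1,2^{4^{2S}})$, and start with empty
scripts for phase 2. Give a processor with $i\geq 1$ unscripted reads the
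weight $2^i$, and one with a complete script the weight $0$. All
thinnings below are chosen by Observation~\ref{obs:thin}. After at most
$S+1$ of them, at most $2^{T(S+1)}n/g$ processors are exposed, where
$(g,u)$ is the current type. Consequently, at all times,
\begin{equation}
\label{eq:first}
\spread(M_1)\leq\varepsilon\,2^{4^S}n/g.
\end{equation}

There are $S$ rounds. Round $j$ starts with a type $(g,g\rho^4)$, where
$\rho=2^{4^{2S-j}}\geq 2^{4^S}$. Call a cell \emph{heavy} if its load
exceeds $g\rho^2$.
\begin{enumerate}
\item[(a)]
If the processors about to read heavy cells have at least half of the
weight, split to type $(g,g\rho)$. There are at most $n/(g\rho^2)$ heavy
cells. Make them constant by Observation~\ref{obs:freeze}(a), and apply
(H) to them. The loss of mass is at most $T/\rho\leq\varepsilon$.
\item[(b)]
Otherwise, thin to type $(g\rho^3,g\rho^4)$ and apply (L) with
$P=g\rho^2$. By~(\ref{eq:first}) for the new type, this causes at most
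$\varepsilon n$ new departures on any member.
\end{enumerate}
In both cases the new type is as required for the next round, and the
total weight falls to at most $3/4$ of its value. After round $S$, at
most $2^T(3/4)^Sn\leq 0.9^Sn$ scripts are incomplete, and the type
$(g,u)$ has $u\geq 2^{4^S}$. A last thinning to type $(u,u)$ gives
$\spread(M_1)\leq\varepsilon n$. By~(\ref{eq:spread}),
\[
\spread(M_2)\leq\varepsilon n+2T(0.9^S+S\varepsilon)n=o(n),
\]
while the mass is at least $1/2-S\varepsilon=1/2-o(1)$. For large $n$
this contradicts Observation~\ref{obs:output}. Hence
$T=\Omega(\log\log n)$.

\paragraph{Two or more synchronization steps.}
Call a function \emph{fast} if it is increasing, maps powers of two to
powers of two, and is at least $F_3$ everywhere. Given a family of type
$(g,u)$ and a fast function $f$, an \emph{$(r,f)$-restriction} is a
subfamily such that
\begin{itemize}
\item its type $(g',u')$ satisfies $g'\geq g$ and $u'\geq f(g')$,
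\item its mass is smaller by at most $1/\sqrt g$, and
\item the spread of $M_r$ on it is at most $n/\sqrt g$.
\end{itemize}
A pair $(h,f)$ of fast functions is \emph{$r$-good} if every family of
type $(g,u)$ with $g\geq g_0$ and $u\geq h(g)$ has an
$(r,f)$-restriction.

For every fast $f$, the pair $(f^{(2)},f)$ is $1$-good. Namely, by
Observation~\ref{obs:thin} there is a thinning to type $(f(g),u)$ on
which $M_1$ has spread at most $(T2^Tg+1)n/f(g)$. This is at most
$n/\sqrt g$, since $T\leq g$ and $f(g)\geq 2^{2^g}$. The next observation
passes from one phase to the following one. It invokes the result for the
earlier phases once per read.

\begin{observation}
\label{obs:phase}
Let $t=t_{r+1}$, and let $g\geq g_0$ be a power of two. Let
$f_0,\ldots,f_t$ and $h_1,\ldots,h_t$ be fast functions such that, for
$1\leq i\leq t$, the pair $(h_i,f_i)$ is $r$-good and
$f_{i-1}(y)\geq h_i^{(g)}(y)$ for all $y\geq g$. Then every family of
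type $(g,u)$ with $u\geq f_0(g)$ has an $(r+1,f_t)$-restriction.
\end{observation}

Start with empty scripts for phase $r+1$, and proceed in $t$ rounds. Some
processors will be abandoned, and their scripts left incomplete. Before
round $i$, all others have scripts of length $i-1$, and the current type
$(y_0,u^*)$ satisfies $y_0\geq g$ and $u^*\geq f_{i-1}(y_0)$. Put
$y_j=h_i^{(j)}(y_0)$ for $1\leq j\leq g$, so that $y_g\leq u^*$. The
ranges $(y_{3j},y_{3j+3}]$, $0\leq j<\floor{g/3}$, are disjoint. For some
such $j$, at most $n/\floor{g/3}\leq 4n/g$ processors are therefore about
to read a cell with load in $(y_{3j},y_{3j+3}]$. Abandon these
processors, and thin and split to type $(y_{3j+1},y_{3j+2})$ in any way.

At most $n/y_{3j+3}\leq n/F_3(y_{3j+2})$ cells have load above
$y_{3j+3}$. Make them constant in $M_r$ by
Observation~\ref{obs:freeze}(b), losing mass at most $2/g$, and apply (H)
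to them. Next, since $y_{3j+2}=h_i(y_{3j+1})$, the family has an
$(r,f_i)$-restriction. Pass to it. As $y_{3j+1}\geq y_{3j}^4$, this loses
mass at most $1/g$ and gives $\spread(M_r)\leq n/y_{3j}^2$. Apply (L)
with $P=y_{3j}$, causing at most $n/g$ new departures on any member. All
remaining scripts now have length $i$, and the type is as required for
the next round.

After round $t$, the type $(g',u')$ has $g'\geq g$ and $u'\geq f_t(g')$.
The total loss of mass is at most $3T/g\leq 1/\sqrt g$. On any member, at
most $5Tn/g$ processors have been abandoned or depart.
By~(\ref{eq:spread}) and $\sqrt g\geq 16T^2$, the spread of $M_{r+1}$ is
at most $n/g+10T^2n/g\leq n/\sqrt g$. This establishes the observation.

\begin{observation}
\label{obs:good}
Let $c_2=2$ and $c_{r+1}=t_{r+1}(c_r+1)$. For $2\leq r\leq s+1$ and all
$\kappa\geq 3$, the pair $(F_{\kappa+c_r},F_\kappa)$ is $r$-good.
\end{observation}

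For $r=2$, let $g\geq g_0$ be given and put $t=t_2$. Use
Observation~\ref{obs:phase} with the $1$-good pairs given by
\[
f_i=F_\kappa^{((2g)^{t-i})},\qquad h_i=f_i^{(2)},
\]
for which $f_{i-1}=h_i^{(g)}$ and $f_t=F_\kappa$. The number
$y=F_{\kappa+1}(g)$ satisfies $y\geq 2^{2^g}\geq(2g)^t$. Hence
$F_{\kappa+2}(g)\geq F_{\kappa+1}(y)=F_\kappa^{(y)}(y)\geq f_0(g)$, as
needed. For the step from $r\geq 2$ to $r+1$, put $t=t_{r+1}$ and
\[
f_i=F_{\kappa+(t-i)(c_r+1)},\qquad h_i=F_{\kappa+(t-i)(c_r+1)+c_r}.
\]
These pairs are $r$-good by induction, and
$f_{i-1}(y)=h_i^{(y)}(y)\geq h_i^{(g)}(y)$ for $y\geq g$. Since
$f_0=F_{\kappa+c_{r+1}}$ and $f_t=F_\kappa$,
Observation~\ref{obs:phase} completes the induction.

Now let $s\geq 2$ and $c=c_{s+1}$. Suppose that $u_0\geq F_{c+3}(g_0)$,
and thin the initial family to type $(g_0,u_0)$.
Observation~\ref{obs:good} then gives a subfamily of mass at least $7/16$
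on which $M_{s+1}$ has spread at most $n/16$, contradicting
Observation~\ref{obs:output}. Thus $u_0<F_{c+3}(g_0)$. Both numbers are
powers of two, so also $n<F_{c+3}(g_0)$. For $\kappa=c+3+\log g_0$ it
holds that $F_\kappa(2)\geq 2^\kappa\geq g_0$, and therefore
$F_{\kappa+1}(2)=F_\kappa(F_\kappa(2))>n$. It follows that
\[
\alpha(n)\leq\kappa+1\leq c+4\log T+13.
\]
Put $x=s-1$. By the recurrence and the inequality of arithmetic and
geometric means,
\[
c\leq 3\prod_{r=3}^{s+1}(t_r+1)\leq 3(2T/x)^x.
\]
Since $T\geq x+2$, also $4\log T+13\leq 8T\leq 4(2T/x)^x$. Together,
$\alpha(n)\leq 7(2T/x)^x$, which gives
\[
T\geq x\,\alpha(n)^{1/x}/14.
\]

The function $x\alpha(n)^{1/x}$ decreases for $x\leq\ln\alpha(n)$ and is
never below $\ln\alpha(n)$, while $\tau_s(n)=O(\log\alpha(n))$ for
$s-1>\ln\alpha(n)$. So the bound is $\Omega(\tau_s(n))$, also for
algorithms that use between $2$ and $s$ synchronization steps. Those with
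fewer than two are subject to the larger bounds proved before. This
proves:

\begin{theorem}
\label{thm:lower}
Every deterministic algorithm that merges two ordered sequences of $n$
keys from $\{0,\ldots,n\}$ with $p\leq n$ processors and at most $s$
synchronization steps takes time $\Omega(n/p+\tau_s(n))$, with a constant
independent of $s$ and $p$. This holds for non-uniform algorithms with
concurrent reads, priority concurrent writes, unbounded memory and word
size, and arbitrary local computation.
\end{theorem}

\section{Applications and remarks}

With no limit on $s$, the two theorems settle the deterministic PRAM
complexity of the problem. Keys from $\{0,\ldots,n\}$ can be merged
stably in $O(\log\alpha(n))$ time by $\ceiling{n/\log\alpha(n)}$
processors of a non-uniform CREW PRAM, and a Priority CRCW PRAM with $n$
processors is not asymptotically faster.

The same bounds hold for tabulating $\ranklow(y,B)$ for all
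$0\leq y<n$. This is the problem of telling each of $n$ units of work
which task it belongs to, when the prefix sums of the task sizes are
given. For the upper bound, merge $B$ with $(0,\ldots,n-1)$ and record
the ranks on the way. For the lower bound, the output was used only in
Observation~\ref{obs:output}, and the two members compared there give
different ranks to every key strictly inside a range.

For the single synchronization step of~\cite{Traff12}, the answer extends
to keys from $\{0,\ldots,K\}$ with $n\leq K\leq n^{O(1)}$, provided that
$O(K)$ extra space is allowed. The algorithm for $s=1$ works unchanged
with $U\geq K+3$, so the best additive term is again
$\Theta(\log\log n)$.

The algorithms given here do not retain the small extra space
of~\cite{Traff12}, and the time to build their key-independent tables is
not counted. Whether the tables can be avoided, and whether randomization
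can beat Theorem~\ref{thm:lower}, is left open.

\end{document}
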